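# Gap-Sensitive Combinatorial Relaxation for the Entire Sequence of Maximum Degree of Minors

Claude

*Autonomous unpublished manuscript*

**Abstract** We compute the maximum degrees of minors of all orders of an $m\times n$ rational matrix of known rank $r$, over any field, with $\tilde O(mn(r+\Gamma))$ arithmetic operations and no randomization. Here $\Gamma$ is the sum of the errors of the weighted matching estimates, the last error being counted $r$ more times if the rank is below the term rank. The degrees of the entries do not otherwise enter the bound. Over infinite fields, the term $mn\Gamma$ is necessary in the coefficient-query model. For Laurent polynomial matrices with exponent range $d\ge1$, the term $mnr$ can be replaced by $(mn)^{1+o(1)}\sqrt{rd}$. These bounds improve on the known $\tilde O(n^\omega d)$ when the degrees are large and $\Gamma$ is small, though not in the worst case.

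**Keywords** Combinatorial relaxation · Degree of minor · Hungarian method

## 1 Introduction

Let $\delta_k$ be the largest degree of a minor of order $k$ of an $m\times n$ rational matrix $A(x)$ of rank $r$. The sequence $\delta_1,\dots,\delta_r$ determines the Smith–McMillan form at infinity and, for a pencil, the infinite part of the Kronecker form. These forms are used in control theory and in the analysis of differential-algebraic equations.

Combinatorial relaxation (Murota [17], Iwata–Murota–Sakuta [13]) estimates $\delta_k$ by the maximum weight $\hat\delta_k$ of a bipartite matching of size $k$, and modifies the matrix until the estimate is exact. Murota–Sato [18, Theorem 4] obtain the entire sequence in $O(dnr(n+dmr))$ time for a Laurent polynomial matrix whose largest and smallest exponents differ by $d$. The best bound we know for nonsingular matrices is $\tilde O(n^\omega d)$, where $\omega$ is an exponent of matrix multiplication. It follows from the $x$-Smith decomposition of Gupta–Sarkar–Storjohann–Valeriote [7]. Bounds free of $d$ are known for certain symbolic matrices [8,12].

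We measure an instance by the error of the relaxation. Let $\hat r$ be the term rank, put $g_k=\hat\delta_k-\delta_k\ge0$, and define the *total gap*

$$
\Gamma=\begin{cases}g_1+\dots+g_r&(r=\hat r),\\ g_1+\dots+g_r+rg_r&(r<\hat r).\end{cases}\tag{1}
$$

Given $A$ and $r$, we prove the following.

- The entire sequence can be computed deterministically in $\tilde O(mn(r+\Gamma))$ time, without fast matrix multiplication (Theorem 4).
- For Laurent polynomial matrices with $d\ge1$, it can also be computed in $(mn)^{1+o(1)}\sqrt{rd}+\tilde O(mn\Gamma)$ time (Theorem 5).
- Over an infinite field, $\Omega(mn\Gamma)$ coefficient queries are necessary (Theorem 6). In this model, the first bound is thus optimal up to logarithmic factors for full-rank matrices with $\Gamma\ge r$.

For example, nonsingular matrices with $\Gamma=O(n)$ take $\tilde O(n^3)$ time however large $d$ is. More generally, we improve on $\tilde O(n^\omega d)$ by a polynomial factor when $d\ge n^{5-2\omega+\varepsilon}$ and $\Gamma\le n^{\omega-2-\varepsilon}d$. We do not improve that bound as a function of $n$ and $d$ alone. Running both algorithms side by side attains the smaller cost.

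One could also remove $d$ by treating each order separately: scale by a dual solution, truncate as in Oki [19], and apply [7]. This costs about $n^\omega(n+\Gamma)$. Even for $\Gamma=0$, the tightness tests of [17] for all orders cost $O(n^{\omega+1})$. Our algorithm replaces the factor $n^\omega$ by $n^2$.

The obstacle is that the tight coefficient matrices of consecutive orders can differ by a matrix of large rank. We show that those of $\ell$ consecutive orders nevertheless share diagonal blocks, from which each can be solved with corrections of rank about $\ell$ plus the gaps (Lemmas 3 and 4). This allows divide and conquer over the orders, in the manner of offline dynamic algorithms [6]. We also use the Legendre duality of Moriyama–Murota [16]. Our lifting step adapts ideas from local Smith form algorithms [7,23] and relaxed power series arithmetic [9].

Section 2 gives preliminaries. Section 3 presents the algorithm and Section 4 an example. Section 5 proves the complexity bounds, and Section 6 concludes.

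## 2 Preliminaries

### 2.1 Rational Matrices and Maximum Degree of Minors

Let $F$ be a field, $z=1/x$ and $\mathcal O=F[[z]]$. We expand rational functions in $F((z))$. The degree is the largest exponent of $x$, and the elements of $\mathcal O$ are called *proper*. The matrix $A$ has row set $R$, column set $C$ and rank $r\ge1$. We put $\delta_0=0$ and

$$\delta_k=\max\{\deg\det A[I,J]\mid |I|=|J|=k\}.$$

For an integer vector $p$, write $|p|=\sum_ip_i$ and $x^p=\operatorname{diag}(x^{p_i})$. The nullity of a matrix is the dimension of its right kernel.

Time counts arithmetic operations and comparisons, in $F$ and on integers. In our bounds, $\tilde O$ hides powers of $\log(m+n+\Gamma)$. Power series can be multiplied and inverted in time quasi-linear in the precision [3]. The degrees of the entries are given, and their coefficients can be queried. The algorithm uses only leading segments of the expansions, so entries may equally be given as quotients of polynomials.

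### 2.2 Smith–McMillan Form at Infinity

**Proposition 1 ([22])** *Multiplication on both sides by matrices invertible over $\mathcal O$ brings $A$ to $\operatorname{diag}(x^{t_1},\dots,x^{t_r})$ bordered by zeros, where $t_k=\delta_k-\delta_{k-1}$ and $t_1\ge\dots\ge t_r$.*

We call the $t_k$ the *slopes* of $A$. Following [16], define for $t\in\mathbb Z$

$$\Phi(t)=\max_k(\delta_k-kt)=\sum_k\max(t_k-t,0).$$

Proposition 1 gives three standard facts. Here $[x^e]$ extracts a coefficient.

- **(F1)** $\Phi(t)$ is the rank of the $F$-bilinear form $[x^{t+1}]\,w^\top Ay$ on $\mathcal O^m\times\mathcal O^n$.
- **(F2)** Discarding terms of degree at most $t$ does not change the slopes greater than $t$.
- **(F3)** An entry of maximum degree has degree $t_1$, and its Schur complement has slopes $t_2,\dots,t_r$.

### 2.3 Combinatorial Relaxation

The bipartite graph of $A$ has an edge $(i,j)$ of weight $\deg A_{ij}$ for each nonzero entry. Its maximum matching size is $\hat r$. The sequence $\hat\delta_0,\dots,\hat\delta_{\hat r}$ is concave, and its differences $\hat t_k=\hat\delta_k-\hat\delta_{k-1}$ are the max-plus singular values [10]. Note that $\hat t_1=t_1$. Put

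$$\hat\Phi(t)=\max_k(\hat\delta_k-kt),\qquad h(t)=\hat\Phi(t)-\Phi(t)\ge0,\qquad k(t)=\#\{l\mid \hat t_l>t\}.$$

The maximum defining $\hat\Phi(t)$ is attained at $k(t)$.

A *potential* is an integer triple $\pi=(p,q,t)$ with $p,q\ge0$ and $p_i+q_j+t\ge\deg A_{ij}$. It satisfies $\hat\delta_k\le|p|+|q|+kt$ for all $k$, and is *$k$-optimal* if equality holds. For a $k$-optimal potential with $k\le r$,

$$|p|+|q|=\hat\Phi(t),\qquad h(t)\le g_k.\tag{2}$$

Fix a maximum weight matching of size $k$. By complementary slackness, a potential is $k$-optimal if and only if $p_i+q_j+t=\deg A_{ij}$ on the matching and $p,q$ vanish on unmatched vertices. Hence the *active* sets $I^*(\pi)=\{i\mid p_i>0\}$ and $J^*(\pi)=\{j\mid q_j>0\}$ then have at most $k$ elements each.

The matrix $B=x^{-t}x^{-p}Ax^{-q}$ is proper. Its constant term $A^*(\pi)$ is the *tight coefficient matrix*.

**Proposition 2 (Hungarian method [5,14])** *In $O(mnr)$ time one can find potentials $\pi^k=(p^k,q^k,\hat t_k)$, $1\le k\le r$, such that $\pi^k$ is both $(k-1)$-optimal and $k$-optimal, and $p^k,q^k$ are nondecreasing in $k$.*

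In this normalization the method starts from $(0,0,\hat t_1)$. Between augmentations it lowers $t$ and raises $(p,q)$ by the same amount on a minimum vertex cover of the tight edges.

## 3 Combinatorial Relaxation Algorithm

Call $t\in\mathbb Z$ *admissible* if $r=\hat r$ or $t\ge\hat t_r$. The algorithm solves the relaxation once and then measures its error.

**Outline of Algorithm for Computing** $\{\delta_k\}_{k=1}^r$

- **Step 1:** Compute the potentials (Section 3.1).
- **Step 2:** Build solvers for the shared blocks of the tight coefficient matrices (Sections 3.2 and 3.3).
- **Step 3:** Locate the slopes by evaluating $\Phi$ at admissible points (Sections 3.4 and 3.5).
- **Step 4:** If $r<\hat r$, find the slopes not exceeding $\hat t_r$ (Section 3.5). Output the partial sums of the slopes.

### 3.1 Construction of Optimal Dual Solutions

We append an $r$-optimal potential $\pi^{r+1}$ to those of Proposition 2. If $r<\hat r$, let $\pi^{r+1}=\pi^r$. If $r=\hat r$, let $\chi$ be the indicator vector of a vertex cover of size $r$ of the whole graph, and let $\pi^{r+1}=((p^r,q^r)+\chi,\ \hat t_r-1)$.

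Regard a potential as a function on $V=R\cup C\cup\{u^+,u^-\}$ by

$$\pi(i)=p_i+t,\qquad \pi(j)=-q_j,\qquad \pi(u^+)=t,\qquad \pi(u^-)=0.$$

For a family $\mathcal P$ of potentials, two vertices $v,w$ are in the same *class* of $\mathcal P$ if $\pi(v)-\pi(w)$ is the same for all $\pi\in\mathcal P$. Since $A^*_{ij}(\pi)=[x^{\pi(i)-\pi(j)}]A_{ij}$, the matrices $A^*(\pi)$, $\pi\in\mathcal P$, agree inside each class.

**Lemma 1** *Let $t<\hat t_1$ be admissible and $k=k(t)$. In $O(m+n)$ time one can find a $k$-optimal potential $\pi=(p,q,t)$ such that, for every class $X$ of $\{\pi^k,\pi^{k+1}\}$:*

1. *$\pi-\pi^k$ is constant on $X$;*
2. *$X\cap J^*(\pi)$ equals $X\cap J^*(\pi^k)$ or $X\cap J^*(\pi^{k+1})$, and likewise for $I^*$.*

*Proof* Put $\lambda=\hat t_k-t>0$. If $k=r$, then $r=\hat r$, and $\pi=\pi^r+\lambda(\pi^{r+1}-\pi^r)$ works.

Otherwise take the pointwise maximum $\pi=\max(\pi^k-\lambda,\pi^{k+1})$. It has $\pi(u^-)=0$ and $\pi(u^+)=t$. Feasibility and complementary slackness are inequalities and equations on differences $\pi(v)-\pi(w)$. They are preserved by adding constants and taking maxima, so $\pi$ is $k$-optimal. Property 1 follows from $\pi-\pi^k=\max(-\lambda,\pi^{k+1}-\pi^k)$.

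Explicitly, $q=\min(q^k+\lambda,q^{k+1})$ and $p=\max(p^k,p^{k+1}-t+\hat t_{k+1})$. Thus $J^*(\pi)=J^*(\pi^{k+1})$ and $p^k\le p\le p^{k+1}$. The difference $p-p^k$ is constant on $X\cap R$. If it is zero, the active rows in $X$ are those of $\pi^k$. If not, all rows of $X$ are active for both $\pi$ and $\pi^{k+1}$. □

### 3.2 Structure of Tight Coefficient Matrices

The following square matrix is used only in the analysis. For $0\le k\le r$, let

$$H_k=\begin{pmatrix}A&\Xi\\ \Xi'&0\end{pmatrix},$$

where $\Xi$ and $\Xi'$ have sizes $m\times(m-k)$ and $(n-k)\times n$ and consist of independent indeterminates of degree zero. By Laplace expansion, $\det H_k$ is a combination of all minors of $A$ of order $k$, whose coefficients are linearly independent polynomials in these indeterminates. Hence $\deg\det H_k=\delta_k$.

View the new columns as copies of $u^+$ and the new rows as copies of $u^-$. Multiplying entry $(v,w)$ by $x^{\pi(w)-\pi(v)}$ gives a proper matrix whose determinant has degree $\delta_k-|p|-|q|-kt$. Let $H_k^*(\pi)$ be its constant term and $\kappa_k(\pi)$ the nullity of $H_k^*(\pi)$. By Proposition 1,

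$$\kappa_k(\pi)\le|p|+|q|+kt-\delta_k.\tag{3}$$

**Lemma 2** *If $\pi=(p,q,t)$ is $k$-optimal, then $\kappa_k(\pi)\le g_k$. If moreover $t$ is none of the $\hat t_l$, then $\kappa_k(\pi)\le2h(t)$.*

*Proof* The first claim is (3). For the second, choose $l$ with $\Phi(t)=\delta_l-lt$. Then $\kappa_l(\pi)\le h(t)$ by (2) and (3). Adding a row and a column changes the nullity by at most one, so $\kappa_k(\pi)\le h(t)+|k-l|$. The concave sequence $\hat\delta_s-st$ has its maximum at $s=k$ and has nonzero integer increments. Therefore $|k-l|\le\hat\Phi(t)-(\hat\delta_l-lt)\le h(t)$. □

The *$\pi$-tight pairs* are $(i,j)$ with $A^*_{ij}(\pi)\ne0$, $(i,u^+)$ with $p_i=0$, and $(u^-,j)$ with $q_j=0$. They give the nonzero positions of $H_k^*(\pi)$. For a $\pi$-tight pair $(v,w)$ and any potential $\pi'$, feasibility of $\pi'$ gives

$$\pi'(v)-\pi(v)\ge\pi'(w)-\pi(w).\tag{4}$$

Call $S\subseteq V$ *$\pi$-closed* if $w\in S$ implies $v\in S$ for every such pair. Unions and intersections of closed sets are closed. Let $\operatorname{ex}_k(S)$ be the number of rows minus the number of columns of $H_k$ in $S$, counting copies.

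If $\pi$ is $k$-optimal, complementary slackness gives a perfect matching $M_\pi$ of $H_k$ consisting of tight pairs. Say that an edge *crosses* $S$ if exactly one of its ends lies in $S$. For $\pi$-closed $S$,

$$\operatorname{ex}_k(S)=\#\{\text{edges of }M_\pi\text{ crossing }S\}\ge0.\tag{5}$$

**Lemma 3** *Let $\pi_l$ be $k_l$-optimal with $a\le k_l\le b$ for $l=0,\dots,s$. Put $\pi=\pi_0$ and $\phi_l=\pi_l-\pi$. For any $\sigma_1,\dots,\sigma_s$, each of the two orthants*

$$\{v\mid\phi_l(v)\ge\sigma_l\ (1\le l\le s)\},\qquad\{v\mid\phi_l(v)\le\sigma_l\ (1\le l\le s)\}$$

*is crossed by at most $b-a$ edges of $M_\pi$. The first orthant and the complement of the second are $\pi$-closed.*

*Proof* Put $\sigma_0=0$. Assign $v$ to $S_l$ if $l$ is the least index minimizing $\pi_l(v)-\sigma_l$. Then $S_0$ is the first orthant. By (4), $S_l$ is $\pi_l$-closed, so $\operatorname{ex}_{k_l}(S_l)\ge0$. If $u^-\in S_e$ and $u^+\in S_f$, then

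$$\sum_l\operatorname{ex}_{k_l}(S_l)=m+(n-k_e)-n-(m-k_f)=k_f-k_e.$$

Hence $\operatorname{ex}_{k_0}(S_0)\le b-a$, and (5) applies.

For the second orthant, use the least maximizing index instead. Now $V\setminus S_l$ is $\pi_l$-closed, so every summand is nonpositive, and the sum is at least $a-b$. Apply (5) to $V\setminus S_0$. □

Write $T_\pi[Y]=A^*(\pi)[Y\cap R,\,Y\cap J^*(\pi)]$. A family $\mathcal P$ has *range* $[a,b]$ if each member is $k$-optimal for some $k\in[a,b]$.

**Lemma 4** *Let $\pi\in\mathcal P'\subseteq\mathcal P$, where $\mathcal P$ has range $[a,b]$ and $\pi$ is $k$-optimal with $k\in[a,b]$. Let $X$ be a class of $\mathcal P'$. In $\tilde O(|X||\mathcal P|)$ time, the classes of $\mathcal P$ inside $X$ can be ordered so that:*

1. *$T_\pi[X]$ is block upper triangular, with possibly rectangular blocks;*
2. *for every union $Y$ of consecutive classes, $T_\pi[Y]$ has nullity at most $\kappa_k(\pi)+O((b-a)\log(m+n))$.*

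*Proof* Let $\phi_1,\dots,\phi_s$ be the differences $\pi'-\pi$ for $\pi'\in\mathcal P$. The classes of $\mathcal P$ are the fibers of $(\phi_1,\dots,\phi_s)$. We construct a chain of $\pi$-closed sets whose successive differences are the classes in $X$.

The set $X$ is the intersection of two opposite orthants $S^+,S^-$ in the coordinates belonging to $\mathcal P'$. Start with the closed sets $S^+\setminus S^-\subseteq S^+$.

Suppose that $U'\subset U$ are consecutive in the chain and that $U\setminus U'$ contains at least two classes. Let $\sigma_l$ be a median of $\phi_l$ over these classes. Put

$$S_e^+=\{v\mid\phi_l(v)\ge\sigma_l\text{ for all }l\le e\},\qquad Z_e=\{v\mid\phi_l(v)>\sigma_l\text{ for some }l\le e\}.$$

For each closed set $Z$ in the sequence

$$\emptyset=Z_0\subseteq\dots\subseteq Z_s\subseteq Z_s\cup S_s^+\subseteq\dots\subseteq Z_s\cup S_0^+=V,$$

insert $U'\cup(U\cap Z)$ into the chain, omitting repetitions. Each new difference lies in a set $\{\phi_e>\sigma_e\}$, in a set $\{\phi_e<\sigma_e\}$, or in one class. It therefore contains at most half of the classes of $U\setminus U'$.

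The recursion has depth $O(\log(m+n))$. Only the order of the differences has to be computed, which takes $\tilde O(|X||\mathcal P|)$ time per level. The two sets bounding a new difference are Boolean combinations of the orthants used for $U',U$ and at most four more. An edge crossing a Boolean combination crosses one of its constituents. By Lemma 3 and (5), every set $U$ of the final chain thus satisfies

$$\operatorname{ex}_k(U)=O((b-a)\log(m+n)).$$

Closedness gives property 1. For property 2, write $Y=U\setminus U'$ with $U',U$ in the chain. Let $H'$ be the submatrix of $H_k^*(\pi)$ on $V\setminus U'$. Rows outside $U'$ vanish on columns in $U'$, so the rank of $H_k^*(\pi)$ is at most $\operatorname{rank}H'$ plus the number of rows in $U'$. Hence $H'$ has nullity at most $\kappa_k(\pi)+\operatorname{ex}_k(U')$.

Active columns in $Y$ vanish outside $U$ and on the copies of $u^-$. Padding with zeros therefore embeds the kernel of $T_\pi[Y]$ in the kernel of $H'$. □

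### 3.3 Solvers for Tight Coefficient Matrices

A *solver* for a constant matrix $T$ is a partition $T=(T_1\ T_0)$ of its columns, together with a straight-line program for a linear map $L$ with $LT_1=I$. Its *cost* is the time to apply $L$ to a vector. Its *defect* is the number of columns of $T_0$. It is *complete* if $T_1$ is a column basis, in which case the defect equals the nullity.

**Lemma 5** *Let $T$ be $m'\times n'$ and put $\tau=m'n'+m'+n'$.*

1. *Columns can be deleted without increasing the cost or defect of a solver.*
2. *If $T=\begin{pmatrix}T'&E\\0&T''\end{pmatrix}$, solvers for $T',T''$ can be glued into a solver for $T$. Defects add, and costs add up to an extra $O(\tau)$.*
3. *A solver of cost $c$ and defect $s$ can be completed in $O(s(c+\tau))$ time. The new cost is $c+O(\tau)$.*

*Proof* For 1, drop the corresponding outputs. For 2, use back substitution.

For 3, compute $Z=LT_0$ and $E=T_0-T_1Z$. By Gaussian elimination, find a column basis $E_2$ of $E$ and a left inverse $L_2$ of it. Let $Z_2$ consist of the corresponding columns of $Z$. The new program maps $y$ to $(Ly-Z_2y_2,\ y_2)$, where $y_2=L_2(y-T_1Ly)$. It calls $L$ only once. □

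For $\pi\in\mathcal P$, a *$(\mathcal P,\pi)$-table* consists of a complete solver for $T_\pi[X]$ for every class $X$ of $\mathcal P$. It has *factor* $\theta\ge1$ if these solvers cost at most $\theta\|X\|$, where $\|X\|=|X\cap R||X\cap C|+|X|$. This size is superadditive on disjoint sets, and $\|V\|=O(mn)$.

**Theorem 1** *Let $\mathcal P$ have range $[a,b]$ and $O(r)$ members. Let $\pi\in\mathcal P$ and $\pi'\in\mathcal P'\subseteq\mathcal P$ be $k$-optimal and $k'$-optimal, where $k,k'\in[a,b]$, and suppose $J^*(\pi')\subseteq J^*(\pi)$. Put*

$$\gamma=1+b-a+\kappa_k(\pi)+\kappa_{k'}(\pi').$$

*From a $(\mathcal P,\pi)$-table of factor $\theta$, one can compute a $(\mathcal P',\pi')$-table of factor $\theta+O(\log(m+n))$ in $\tilde O(\theta mn\gamma)$ time.*

*Proof* The given solvers have defect $\tilde O(\gamma)$, by Lemma 4 with both families equal to $\mathcal P$. For a class $Y$ of $\mathcal P$, the matrix $T_{\pi'}[Y]$ arises from $T_\pi[Y]$ by deleting columns. Delete them and complete the solvers.

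Within each class of $\mathcal P'$, order the classes of $\mathcal P$ by Lemma 4 applied to $\pi'$. Merge consecutive groups along a balanced binary tree, gluing and then completing at each node. By property 2 of Lemma 4, every defect encountered is $\tilde O(\gamma)$. By Lemma 5 and superadditivity, each of the $O(\log(m+n))$ levels adds $O(1)$ to the factor and takes $\tilde O(\theta mn\gamma)$ time. □

**Lemma 6** *After $\tilde O(mn(r+\Gamma))$ preprocessing, the following holds. For any $k$-optimal potential $\pi$ supplied by Lemma 1, complete solvers of cost $\tilde O(mn)$ for $A^*(\pi)[R,J^*]$ and $A^*(\pi)[I^*,C]^\top$ can be found in $\tilde O(mn(1+\kappa_k(\pi)))$ time.*

*Proof* Form a balanced binary tree of intervals with root $[1,r]$. At node $[a,b]$ we store a $(\mathcal P_{a,b},\pi^{b+1})$-table, where $\mathcal P_{a,b}=\{\pi^a,\dots,\pi^{b+1}\}$. This family has range $[a,b]$.

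At the root there are at most $r$ active columns, so completing the solvers with empty $T_1$ takes $O(mnr)$ time. Since the active sets grow with $k$, Theorem 1 gives the table of each child from that of its parent. At a leaf $[k,k]$, we use it once more to obtain a $(\mathcal P_{k,k},\pi^k)$-table as well.

All factors are $O(\log^2(m+n))$. By Lemma 2, a step from $[a,b]$ has $\gamma\le1+b-a+2\max_{a\le k\le b}g_k$. These numbers sum to $O(r+\Gamma)$ on each level, which proves the preprocessing bound.

Given $\pi$, put $\mathcal P=\mathcal P_{k,k}\cup\{\pi\}$. By Lemma 1, this family has the same classes as $\mathcal P_{k,k}$. Choosing the appropriate leaf table on each class gives a $(\mathcal P,\pi)$-table. Apply Theorem 1 with $\mathcal P'=\{\pi\}$ and $a=b=k$. The only class of $\mathcal P'$ is $V$, and $T_\pi[V]=A^*(\pi)[R,J^*]$.

For the rows, do the same with $A^\top$ and the triples $(q,p,t)$. This replaces $\pi$ by $t-\pi$ and exchanges $u^+$ with $u^-$. The classes, the nullities $\kappa_k$ and the conclusions of Lemma 1 are preserved. □

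### 3.4 Evaluation of the Gap

Fix $\pi=(p,q,t)$ as in Lemma 1, with scaled matrix $B$. Define the $\mathcal O$-modules

$$\mathcal Y=\{y\in x^q\mathcal O^n\mid By\text{ is proper}\},\qquad\mathcal W=\{w\in x^p\mathcal O^m\mid B^\top w\text{ is proper}\}.$$

Let $\alpha=\dim_F\mathcal Y/\mathcal O^n$ and $\beta=\dim_F\mathcal W/\mathcal O^m$. Let $\rho$ be the rank of the form $[x^1]\,w^\top By$ on $\mathcal W\times\mathcal Y$.

**Lemma 7** *We have $h(t)=\alpha+\beta-\rho$ and $\alpha,\beta\le h(t)$.*

*Proof* By (F1), the same form has rank $\Phi(t)$ on $x^p\mathcal O^m\times x^q\mathcal O^n$. The annihilator of $\mathcal O^m$ is $\mathcal Y$, and that of $\mathcal O^n$ is $\mathcal W$. Relative to the flags $\mathcal O^m\subseteq\mathcal W\subseteq x^p\mathcal O^m$ and $\mathcal O^n\subseteq\mathcal Y\subseteq x^q\mathcal O^n$, the form has the shape

$$\begin{pmatrix}0&0&P_1\\0&P_2&*\\P_3&*&*\end{pmatrix}.$$

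The $|q|-\alpha$ columns of $P_1$ are independent, as are the $|p|-\beta$ rows of $P_3$, and $P_2$ has rank $\rho$. Thus $\Phi(t)=|p|+|q|-\alpha-\beta+\rho$. Now use (2) and $\rho\le\min(\alpha,\beta)$. □

**Lemma 8** *Suppose that a complete solver of cost $\tilde O(mn)$ for $A^*(\pi)[R,J^*]$ is given. In $\tilde O(mn(1+\alpha))$ time one can compute $\alpha$ and at most $r$ polynomial vectors, of total degree $\tilde O(\alpha)$, that generate $\mathcal Y/\mathcal O^n$ over $\mathcal O$.*

*Proof* Let $\tilde B$ be $B[R,J^*]$ with the rows of $\operatorname{diag}(z^{q_j})_{j\in J^*}$ appended. It has at most $2m$ rows and full column rank, and the given solver serves for its constant term. With $\Lambda=\{y\mid\tilde By\text{ is proper}\}$, we have $\mathcal Y/\mathcal O^n\cong\Lambda/\mathcal O^{J^*}$. If the slopes of $\tilde B$ are $-e_1,-e_2,\dots$, then $\alpha=\sum_l e_l$.

For $D=1,2,4,\dots$, put $\Lambda_D=\Lambda\cap x^{D-1}\mathcal O^{J^*}$. In the coordinates of Proposition 1, $\Lambda_D=\bigoplus_l x^{\min(e_l,D-1)}\mathcal O$. Hence $\Lambda_{2D}=\Lambda\cap x^D\Lambda_D$.

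Stage $D$ starts with a basis matrix $U$ of $\Lambda_D$, initially the identity, and a complete solver $L$ for the constant term of $\tilde BU$. Its defect is $\nu=\#\{l\mid e_l\ge D\}$, so

$$\nu D\le\alpha.\tag{6}$$

If $\nu=0$, then $\Lambda_D=\Lambda$ and we stop. Otherwise the stage replaces $\nu$ columns of $U$. We maintain the following invariant. A column $u_l$ last replaced at stage $D_l$ has all exponents in $(-4D_l,2D_l)$, and $\tilde Bu_l\bmod z^{D_l}$ is stored. Columns never replaced are unit vectors, and for them we put $D_l=0$.

*Products.* For proper $y$ and any $E\ge1$, we can compute $\tilde BUy\bmod z^E$ in $\tilde O(mnE)$ time. For columns with $D_l\ge E$, use the stored vectors. For the others, first form $\sum y_lu_l$ with $y$ truncated modulo $z^E$. Its exponents are $O(E)$ in absolute value, and we multiply it by $\tilde B$.

*One stage.* Write $\tilde BU=(B_1\ B_0)$ according to the solver, so that $LB_1\equiv I\pmod z$. A system with matrix $LB_1$ modulo $z^E$ reduces to two systems modulo $z^{E/2}$, one product, and $E$ applications of $L$. It is therefore solved in $\tilde O(mnE)$ time. In $\tilde O(mn\nu D)$ time we thus find $Y$ and $S$ with

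$$S\equiv B_1Y+B_0,\qquad LS\equiv0\pmod{z^D}.$$

Gaussian elimination over $\mathcal O/(z^D)$, with pivots of least order in $z$, diagonalizes $S$ in $\tilde O(m\nu^2D)$ time. It yields a matrix $Q$ invertible over $\mathcal O$ and integers $0\le f_l\le D$ such that the proper solutions of $Sy_0\equiv0$ form the module $Q\operatorname{diag}(z^{D-f_l})\mathcal O^\nu$. We take $Y$ and $Q$ to be polynomials in $z$ with exponents below $D$.

For proper $y_1,y_0$, applying $L$ shows that $B_1y_1+Sy_0\equiv0$ if and only if $y_1\equiv0$ and $Sy_0\equiv0$. Consequently

$$U\begin{pmatrix}I&YQx^f\\0&Qx^f\end{pmatrix}$$

is a basis of $\Lambda\cap x^D\Lambda_D=\Lambda_{2D}$. The new columns have degree below $2D$, since they lie in $\Lambda_{2D}$. Their exponents exceed $-2D-2D$, so the invariant holds. Computing them and their stored products takes $\tilde O(mn\nu D)$ time. Since $B_1$ is unchanged, $L$ is still a solver of defect $\nu$, and we complete it.

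By (6), there are $O(\log(\alpha+2))$ stages, each taking $\tilde O(mn(1+\alpha))$ time, and $\sum_lD_l=\tilde O(\alpha)$. The parts of positive degree of the final columns are the required generators. Finally, $\alpha=\deg\det U$ is the sum of the $f_l$ over all stages. □

**Theorem 2** *After the preprocessing of Lemma 6, $\Phi(t)$ can be computed for any admissible $t$ in $\tilde O(mn(1+g_{k(t)}))$ time. If $t$ is none of the $\hat t_l$, the time is $\tilde O(mn(1+h(t)))$.*

*Proof* For $t\ge\hat t_1$ we have $\Phi(t)=0$. Otherwise apply Lemmas 1, 6 and 8, to both columns and rows. We obtain $\alpha$, $\beta$, and nonzero generators $y_l$ and $w_i$ of total degree $\tilde O(h)$, where $h=h(t)$. By (F1), $\rho$ is the sum of the positive slopes of $P=(w_i^\top By_l)$.

Since $By_l$ and $B^\top w_i$ are proper,

$$\deg P_{il}\le e_{il}:=\min(\deg w_i,\deg y_l),\qquad\sum_{i,l}e_{il}=\tilde O(rh).$$

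Compute all $By_l\bmod z^{\deg y_l}$ and $B^\top w_i\bmod z^{\deg w_i}$ in $\tilde O(mnh)$ time. To get the terms of positive degree of $P_{il}$, multiply the generator of smaller degree by the computed image of the other. This takes $\tilde O((m+n)e_{il})$ time.

Now eliminate in $P$ with pivots of maximum degree, discarding proper parts, as (F2) and (F3) allow. With pivot $P_{i'l'}$, the term subtracted from $P_{il}$ has degree at most $\min(\deg P_{il'},\deg P_{i'l})\le e_{il}$. The degree bounds therefore persist, and this update takes $\tilde O(e_{il})$ time. There are at most $r$ pivots, so $\rho$ is found in $\tilde O(mn(1+h))$ time overall.

Lemma 7 now gives $\Phi(t)$. The stated bounds follow from Lemma 2 and (2). □

### 3.5 Outputs

**Lemma 9** *The sum of $h(t_l)$ over all $l$ with $t_l$ admissible is at most $6\Gamma$.*

*Proof* Put $t=t_l$ and $k=k(t)\le r$. The sequence $f(s)=\hat\delta_s-st$ is concave with maximum $f(k)=\hat\Phi(t)$, and $f(l)\ge\delta_l-lt=\Phi(t)$. Let $s$ be $(k+l)/2$ rounded toward $k$. Then

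$$g_s\ge f(s)-\Phi(t)\ge\tfrac12\bigl(f(k)+f(l)\bigr)-\Phi(t)\ge\tfrac12h(t).$$

Since $l+k(t_l)$ is strictly increasing in $l$, each $s$ arises at most three times. □

**Theorem 3** *In $\tilde O(mn(r+\Gamma))$ time one can find all slopes if $r=\hat r$, and all slopes greater than $\hat t_r$ otherwise.*

*Proof* The number of slopes greater than $t$ is $N(t)=\Phi(t)-\Phi(t+1)$. Evaluate $N$ at the sample points $\hat t_1,\dots,\hat t_r$, storing all computed values of $\Phi$. If $r=\hat r$, add the sample point $-\infty$ with $N(-\infty)=r$. Among the distinct arguments of $\Phi$ used so far, each value of $k(t)$ occurs at most twice. By Theorem 2, they cost $\tilde O(mn(r+\Gamma))$ in total.

An interval $(a,b]$ between consecutive sample points contains $N(a)-N(b)$ slopes. Call it *pending* if it contains a slope and $b-a\ge2$. In round $e=0,1,\dots$, add to each pending interval those of

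$$a+2^e,\qquad b-2^e,\qquad\lfloor(a+b)/2\rfloor$$

that are finite and lie strictly inside it. When no interval is pending, the required slopes are known with their multiplicities.

We have $|t_l-\hat t_l|=|g_l-g_{l-1}|\le\Gamma$, and $\hat t_l$ is a sample point. Each slope is therefore within $\Gamma$ of an end of its interval. After the first round with $2^e>\Gamma$, all pending intervals have length at most $2^e$, and $e$ further rounds suffice. Thus there are $O(\log(\Gamma+2))$ rounds.

Cut the admissible part of $(-\infty,t_1]$ into segments at the admissible slopes and at $\hat t_r$. On each segment $\Phi$ is linear, so $h$ is convex and attains its maximum at an end. On the unbounded segment, if present, $h$ is also bounded, so its maximum is at the finite end.

A pending interval that meets a segment contains one of its ends. Each segment therefore receives $O(1)$ new evaluations per round, and none of these is at a point $\hat t_l$. Theorem 2, Lemma 9 and $h(\hat t_r)\le g_r$ bound the time of a round by $\tilde O(mn(r+\Gamma))$. □

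**Lemma 10** *If $r<\hat r$, the remaining slopes can be found in $\tilde O(mnr(1+g_r))$ time.*

*Proof* Let $(p,q,t)=\pi^r$, with scaled matrix $B$, and let $l_0=N(t)$. Put

$$\mu_l=|p|+|q|+lt-\delta_l=\min_{|I|=|J|=l}\Bigl(\sum_{i\notin I}p_i+\sum_{j\notin J}q_j-\deg\det B[I,J]\Bigr).\tag{7}$$

Since $\mu_l-\mu_{l-1}=t-t_l$, we have $\mu_{l_0}\le\dots\le\mu_r=g_r$.

For $D=1,2,4,\dots$, let $p'=\min(p,D)$, $q'=\min(q,D)$ and $A'=x^{p'}Bx^{q'}$. Define $\mu'_l=|p'|+|q'|-\delta_l(A')$. All terms inside the minimum in (7) are nonnegative, so $\min(\mu'_l,D)=\min(\mu_l,D)$.

The entries of $A'$ have degree at most $2D$. By (F2) and (F3), its slopes greater than $-D$ are found in $\tilde O(mnrD)$ time. Stop if there are $r$ of them and $\mu'_r<D$. Then $\mu_l=\mu'_l$ for $l_0\le l\le r$, which determines the remaining slopes.

If $D>g_r$, then $\mu'_r=g_r$, and the last slope of $A'$ is $\mu'_{r-1}-\mu'_r>-D$. The procedure therefore stops at the latest at the first such $D$. □

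## 4 Example

For $d\ge4$, consider

$$A(x)=\begin{pmatrix}x^d&x^d&1\\x^d&x^d+x^{d-2}&0\\1&0&1\end{pmatrix}.$$

Step 1 gives $(\hat t_1,\hat t_2,\hat t_3)=(d,d,0)$, with $\pi^1=\pi^2=(0,0,d)$ and $\pi^3=((d,d,0),0,0)$. For $t=d-\lambda$ with $1\le\lambda\le d$, Lemma 1 gives $p=(\lambda,\lambda,0)$, $q=0$ and

$$B=\begin{pmatrix}1&1&z^d\\1&1+z^2&0\\z^t&0&z^t\end{pmatrix}.$$

Here $\alpha=\rho=0$, and $\mathcal W/\mathcal O^3$ is generated by $x^{\min(\lambda,2)}(1,-1,0)^\top$. Hence $\Phi(d-\lambda)=2\lambda-\min(\lambda,2)$. Similarly, $\Phi(-1)=2d+1$.

Step 3 finds the slopes $d,d-2,0$, so $(\delta_1,\delta_2,\delta_3)=(d,2d-2,2d-2)$. The total gap is $4$, and the number of operations is bounded independently of $d$.

## 5 Complexity Analysis

### 5.1 Analysis in Terms of the Gap

**Theorem 4** *Given an $m\times n$ rational matrix over any field and its rank $r$, the algorithm computes $\delta_1,\dots,\delta_r$ deterministically in $\tilde O(mn(r+\Gamma))$ time, where $\Gamma$ is defined by (1). It need not know $\Gamma$.*

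*Proof* Add the costs in the following table. Lemma 10 is used only if $r<\hat r$, in which case $rg_r\le\Gamma$.

| Step | Operation | Time | Justification |
|---|---|---|---|
| 1 | Potentials | $O(mnr)$ | Proposition 2 |
| 2 | Tables of solvers | $\tilde O(mn(r+\Gamma))$ | Lemma 6 |
| 3 | Search for slopes | $\tilde O(mn(r+\Gamma))$ | Theorem 3 |
| 4 | Remaining slopes | $\tilde O(mnr(1+g_r))$ | Lemma 10 |

□

When $r=\hat r$, the rank need not be supplied. One runs the algorithm with $\hat r$ in place of $r$. The values of $\Phi$ are correct in any case, and the search ends only after finding $\hat r$ slopes, which certifies the rank.

For a Laurent polynomial matrix with $d\ge1$, the rank can always be found deterministically in $mnr^{\omega-2}d$ time up to logarithmic factors [15]. Also $g_k\le kd$. Thus, even with unknown rank and the largest possible gaps, the time is $O(mnr^2d)$ up to logarithmic factors, whereas the bound of [18] contains the term $mnr^2d^2$.

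### 5.2 Moderate Degrees

We use three published results. Square matrices of order $s$ over any field can be multiplied in $O(s^{5/2})$ time [4]. A column basis of an $m'\times s$ matrix and a left inverse of it can then be found in $O(m's^{3/2})$ time [11]. A maximum flow in a unit-capacity network of size $E$ can be found deterministically in $E^{1+o(1)}$ time [2].

**Theorem 5** *Given an $m\times n$ Laurent polynomial matrix with exponent range $d\ge1$ and its rank $r$, the entire sequence can be computed deterministically in $(mn)^{1+o(1)}\sqrt{rd}+\tilde O(mn\Gamma)$ time.*

*Proof* By Theorem 4 we may assume $d\le r$. Both $\delta_r$ and $\hat\delta_r$ are at least $r(t_1-d)$, so

$$\sum_{l\le r}(t_1-t_l)\le rd,\qquad\sum_{l\le r}(\hat t_1-\hat t_l)\le rd.\tag{8}$$

Each of the two sequences therefore takes $O(\sqrt{rd})$ distinct values. Step 3 then has $O(\sqrt{rd})$ initial sample points and segments, and costs $\tilde O(mn(\sqrt{rd}+\Gamma))$.

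In Step 1, all augmentations at one value of $t$ can be made by a single maximum flow in the residual graph of tight edges. This step thus costs $(mn)^{1+o(1)}\sqrt{rd}$.

In Step 2, apply each solver to all columns of $T_0$ at once. A gluing or completion on an $m'\times n'$ block adds to the program $O(1)$ products with matrices of at most that size or its transpose. On $s$ vectors, such a product costs $O(m'n'\sqrt s+(m'+n')s^{3/2})$. The blocks occurring in a table form $O(\log^2(m+n))$ families of disjoint sets. All defects are at most some $s=\min(r,\tilde O(\gamma))$, and $(m+n)r=O(mn)$. Each use of Theorem 1 in the tree therefore takes $\tilde O(mn\sqrt\gamma)$ time, and the root takes $O(mn\sqrt r)$.

Only leaves $k$ with $k=r$ or $\hat t_k>\hat t_{k+1}$ are ever queried, so we build only these and their ancestors. Suppose that $\nu$ nodes are built on a level whose intervals have $\Theta(\ell)$ elements. Every index $l$ in the $e$-th of them has $\hat t_l\le\hat t_1-e+1$. By (8), $\nu=O(\sqrt{rd/\ell})$. Hence this level costs

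$$\tilde O\bigl(mn(\nu\sqrt\ell+\Gamma)\bigr)=\tilde O\bigl(mn(\sqrt{rd}+\Gamma)\bigr).$$

It remains to treat Step 4 when $r<\hat r$. If $g_r\ge1$, its cost is $\tilde O(mn\Gamma)$. We first test whether $g_r=0$. By [17, Theorem 4], this holds if and only if, for $\pi^r$, the matrices $A^*$, $A^*[I^*,C]$, $A^*[R,J^*]$ and $A^*[I^*,J^*]$ have ranks at least $r$, $|I^*|$, $|J^*|$ and $|I^*|+|J^*|-r$, respectively. These ranks are at most $r$, so they are found in $\tilde O(mn\sqrt r)$ time by [15]. If $g_r=0$, then $\mu_{l_0}=\dots=\mu_r=0$ in (7), and all remaining slopes equal $\hat t_r$. □

### 5.3 Lower Bounds

**Theorem 6** *Let $F$ be infinite, $2\le m\le n$ and $g\ge2$. There is an $m\times n$ Laurent polynomial matrix of rank $m$ with $\Gamma=g$ on which every correct deterministic algorithm queries at least $mn(g-1)$ coefficients, even if it is given the rank and the degrees of all entries. A randomized algorithm with error at most $1/3$ makes at least a third as many queries in expectation.*

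*Proof* Choose a constant matrix $A_0$ of rank $m-1$ whose minors of order at most $m-1$ are all nonzero. Let $E_{ij}$ denote a matrix unit and put $A=A_0+z^gE_{11}$. Then all $\hat\delta_k$ vanish, $\delta_k=0$ for $k<m$, and $\delta_m=-g$.

For any $i,j$ and $0<e<g$, the matrix $A+z^eE_{ij}$ has the same rank and entry degrees as $A$, but has $\delta_m=-e$. A deterministic algorithm must therefore query each of these coefficients on input $A$. A randomized one must query each with probability at least $1/3$. □

The case $\Gamma=0$ already contains a classical optimization problem. The reduction below is in the spirit of Roditty–Zwick [20].

**Proposition 3** *Finding the maximum weight of a triangle in a complete tripartite graph, with parts of size $\nu$ and integer weights in $[0,W]$, reduces in $O(\nu^2)$ time to computing the entire sequence for a nonsingular matrix of order $4\nu$ over $\mathbb Q$ with monomial entries and $\Gamma=0$.*

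*Proof* Denote vertices of the three parts by $j$, $i$ and $s$. Index rows and columns by all $j$, then all $i$, then $s_1,s_1',\dots,s_\nu,s_\nu'$. Put $1$ in positions $(j,j)$, $(i,i)$, $(s,s')$ and $(s',s)$. Put $x^{\text{weight}}$ in positions $(s,j)$, $(j,i)$ and $(i,s)$, and zero elsewhere.

In a leading principal submatrix, each index $s'$ forces the transposition $(s\ s')$. If the submatrix ends with an unprimed $s$, the terms of its determinant correspond to the triangles through $s$, and all have the same sign. Otherwise there is a single term, equal to $\pm1$.

Multiply the $l$-th row and column by $z^{l(4\nu W+1)}$. The leading principal submatrices now attain both $\delta_k$ and $\hat\delta_k$. Hence $\Gamma=0$, and the sequence reveals the weight of the heaviest triangle through each $s$. □

The triangle problem is subcubically equivalent to all-pairs shortest paths [21], for which a truly subcubic algorithm was found only recently [1]. We do not claim that the term $mnr$ is optimal.

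## 6 Conclusion

For a rational matrix of known rank, the entire sequence of maximum degrees of minors costs, up to logarithmic factors, one run of the Hungarian method plus $mn$ operations per unit of the total gap (1). The second term cannot be reduced in the coefficient-query model over infinite fields. We leave open whether the extra term $rg_r$ is needed when the rank is below the term rank.
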